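# The Price in Random Bits of Sublinear Exact Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many random bits an exact sampler needs when it reads only part of its input $p_1,\dots,p_n$. With full access to the input, the entropy plus two bits suffices. We show that this fails for the sublinear sampling problems of Bringmann and Panagiotou, and we determine the excess. For proportional sampling from sorted probabilities, with preprocessing time $P$ between $\log n$ and $\sqrt n$ and expected query time $t\le P$, the optimal worst-case excess is $\Theta\big(1+\frac{\log n}{P}\log\frac{2P}{t}\big)$. The same holds for subset sampling when the expected output size is bounded. In particular, constant query time and constant excess together take $\Theta(\log n\log\log n)$ preprocessing. For unsorted weights in $[0,1]$ with mean $\rho\ge 1/n$, a sampler that is exact on all such inputs and reads $t\le n/\log n$ entries has excess at least $(1-\rho)\log\frac{n}{\rho t}-\mathcal O(1)$. We match this up to an additive $\mathcal O(\log\log n)$ when $\rho$ is known within a factor $\log n$ and $t$ exceeds $1/\rho$ by a polylogarithmic factor.

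## 1 Introduction

Two basic facts describe the cost of exact sampling. Knuth and Yao [15] showed that a known distribution of entropy $H$ can be sampled with fewer than $H+2$ fair bits on average, and that $H$ bits are necessary. Bringmann and Panagiotou [2] showed that a distribution need not be known in order to be sampled: if its probabilities are sorted, then $\mathcal O(\log n)$ preprocessing allows for constant expected query time. Their algorithms use rejection, which throws randomness away. We ask to what extent this loss can be avoided.

We use the preprocessing-query model of [2]. A preprocessing algorithm inspects $\mathbf p=(p_1,\dots,p_n)$ and stores some data. A query gets this data and access to $\mathbf p$. Its output must have exactly the target distribution $\pi$, whatever random choices the preprocessing made. Queries keep no state. We measure three resources:

- The number of *probes*, that is, entries of $\mathbf p$ that are read. Bounds are worst-case for the preprocessing and in expectation for a query.
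- The running time on the RealRAM, which is at least the number of probes.
- The expected number $R$ of fair bits that a query consumes from a random stream. The consumed prefix has to determine the probes and the output. The randomness of the preprocessing is free.

For time bounds we regard the unconsumed stream as a real number in $[0,1)$, so that many bits can be consumed in one step. Following [9], we call $R-H(\pi)$ the *toll*. Throughout, $\log$ is the binary logarithm, $\mu=\sum_i p_i$, and $n$ is sufficiently large.

### 1.1 Sorted Probabilities

Let $p_1\ge\dots\ge p_n\ge0$. In SortedProportionalSampling the output is $i$ with probability $p_i/\mu$. In SortedSubsetSampling we have $p_i\le1$, and the output is a set that contains each $i$ independently with probability $p_i$. The trade-off between preprocessing and query time was settled for both problems in [3]. We add the third resource. For integers $P,t$ with $\log n\le P\le\sqrt n$ and $1\le t\le P$, let

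$$\tau(P,t):=1+\frac{\log n}{P}\,\log\frac{2P}{t}.$$

**Theorem 1.** SortedProportionalSampling *can be solved with $\mathcal O(P)$ preprocessing time, $\mathcal O(t)$ expected query time and toll $\mathcal O(\tau(P,t))$. Conversely, every algorithm with at most $P$ preprocessing probes and at most $t$ expected probes per query has toll $\Omega(\tau(P,t))$ on some input.*

**Theorem 2.** *The upper bounds of Theorem 1 also hold for* SortedSubsetSampling *on inputs with $\mu=\mathcal O(1)$. The lower bound holds as well, already for inputs with $1\le\mu\le2$.*

Thus every algorithm with the time bounds of [2] wastes $\Omega(\log\log n)$ bits per query on some input. If queries take constant time, then a constant toll is possible with $\mathcal O(\log n\log\log n)$ preprocessing, and with no less.

### 1.2 Bounded Probabilities

The loss is much larger if only upper bounds on the probabilities are sorted, a relaxation proposed in [2, Section 5]. We consider the simplest case, in which all upper bounds equal one. In BoundedProportionalSampling the input is any nonzero $\mathbf p\in[0,1]^n$, and the output is $i$ with probability $p_i/\mu$. Let $\rho:=\mu/n$. The textbook rejection method makes $1/\rho$ probes and consumes about $(\log n)/\rho$ bits. Our next bound holds for each individual input.

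**Theorem 3.** *Consider an algorithm for* BoundedProportionalSampling *with at most $n/\log n$ preprocessing probes, and an input with $\rho\ge1/n$. If a query on this input makes at most $t$ expected probes, where $1\le t\le n/\log n$, then its toll is at least*

$$(1-\rho)\log\frac{n}{\rho t}-\mathcal O(1).$$

The bound is attained up to a small additive term, even without preprocessing.

**Theorem 4.** *There is a constant $C$ such that the following holds for $0<\rho_0\le1$ and $C\log^3(n)/\rho_0\le t\le n$. There is an algorithm for* BoundedProportionalSampling *without preprocessing that is exact on all inputs. On inputs with $\rho_0\le\rho\le\rho_0\log n$ it makes at most $t$ expected probes and has toll at most*

$$(1-\rho)\log\frac{n}{\rho t}+\mathcal O(\log\log n).$$

With $\rho_0=1/\log n$, one algorithm covers all densities $\rho\ge1/\log n$. Theorem 4 bounds probes and bits only. It does not bound the running time, and its proof uses a family of partitions obtained by the probabilistic method.

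As an example, let $\mathbf p$ be the indicator vector of an unknown set of constant density $\rho$. With polylogarithmically many membership tests, the optimal cost of an exactly uniform element is

$$(2-\rho)\log n\pm\mathcal O(\log\log n)$$

bits, while the entropy is $\log n-\mathcal O(1)$. So for small $\rho$ exactness nearly doubles the cost, but the factor $1/\rho$ of the rejection method is unnecessary.

Devroye and Gravel [8] analyzed rejection in the random bit model and pointed out that its cost for discrete distributions is usually far above the entropy. The bits needed to accept or reject under a monotone density are studied in [8, 17]. Draper and Saad obtain toll below two by a rejection method that reads all weights [9]. They also study the recycling of bits between samples [11] and the space this requires [10]. Chewi et al. [6] determine the number of probes needed to build envelopes for shape-constrained distributions, without counting bits. Fouque and Tibouchi [12] generate primes with few bits, but only approximately uniformly.

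Lower bounds with a term $\log(n/t)$ are known for the seed length of averaging samplers and dispersers [4, 20]. Our argument can be read as showing that an exact sampler contains such an object even after conditioning on its output, so that the seed is paid on top of the entropy. We are not aware of earlier lower bounds of this kind for the toll. The harmonic instance, and the idea of raising its unread entries, come from the appendix of [2].

Section 2 proves all lower bounds. Section 3 gives the algorithms for Theorems 1 and 2, and Section 4 proves Theorem 4. Section 5 considers approximate sampling.

## 2 Lower Bounds

Fix an input $\mathbf p$ and the random choices of the preprocessing, and let $Q_0$ be the set of positions that the preprocessing reads. A *run* is the bit string $\omega$ consumed by a query. It has probability $2^{-|\omega|}$. Let $Q(\omega)$ consist of the positions that the run probes or outputs. For a run with output $a$ put

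$$x(\omega):=\frac{2^{-|\omega|}}{\pi(a)},\qquad Y(\omega):=\frac{|Q(\omega)|}{x(\omega)}.$$

Thus $x(\omega)$ is the probability of the run conditioned on its output. For a set $F$ of runs with the same output we write $x(F)=\sum_{\omega\in F}x(\omega)$. In the first lemma, probabilities also range over the preprocessing.

**Lemma 1.** *If $\mathbb E|Q|\le T$, then the toll is at least*

$$\frac1{\ln2}\int_T^\infty\Pr[Y>y]\,\frac{dy}{y}\;-\;\log e.$$

*Proof.* The variable $Z:=\log(1/x(\omega))=|\omega|-\log(1/\pi(a))$ is nonnegative, and its expectation is the toll. Since $\log(Y/T)=Z+\log(|Q|/T)$, we have

$$\max\{0,\log(Y/T)\}\le Z+\frac{|Q|}{T}\log e.$$

Taking expectations proves the claim. □

Exactness enters only through the next lemma.

**Lemma 2.** *Let $F$ be a set of runs with output $a$, and let $W:=Q_0\cup\bigcup_{\omega\in F}Q(\omega)$. If a valid input $\mathbf p'$ with target distribution $\pi'$ agrees with $\mathbf p$ on $W$, then $x(F)\le\pi'(a)/\pi(a)$.*

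*Proof.* With the same random choices, the preprocessing stores the same data for $\mathbf p'$ as for $\mathbf p$. Every run in $F$ then reads the same values on $\mathbf p'$ and outputs $a$. Hence $\pi'(a)\ge\sum_{\omega\in F}2^{-|\omega|}=\pi(a)x(F)$. □

*Proof (Theorems 1 and 2, lower bounds).* Let $p_i:=1/(iH_n)$, where $H_n=\sum_{i\le n}1/i$. Then $\mu=1$, so for both problems $\mathbb E|Q|\le t+1\le2t$.

Fix the preprocessing, an output $a$ and a number $y\le P$. Let $F$ be the set of runs with output $a$ and $Y\le y$, and suppose that $F\neq\emptyset$. We have $\sum_{\omega\in F}|Q(\omega)|\le y\,x(F)\le P$, so the set $W$ of Lemma 2 has at most $2P$ elements.

Let $i_1:=\lceil\sqrt n\rceil$, let $i_2<\dots<i_k$ be the elements of $W$ above $i_1$, and let $i_{k+1}:=n+1$. Then $k\le3P$. For each $j$, raise all entries in $[i_j,i_{j+1})$ to $p_{i_j}$. The result is sorted and agrees with $\mathbf p$ on $W$. For integers $u<v$ we have

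$$\sum_{i=u}^{v-1}\Big(\frac1u-\frac1i\Big)\ge\frac vu-1-\ln\frac vu-\Big(\frac1u-\frac1v\Big)\ge\frac12\ln^2\frac vu-\Big(\frac1u-\frac1v\Big).$$

By the Cauchy–Schwarz inequality, the total mass therefore grows by at least

$$\frac1{H_n}\left(\frac1{2k}\ln^2\frac{n+1}{i_1}-\frac1{i_1}\right)\ge\frac{\ln n}{50P}=:\Delta.$$

Here we used $1/i_1\le1/P$ and that $n$ is large. Note that $\Delta\le1$. A convex combination of $\mathbf p$ and the raised vector gives a sorted input $\mathbf p'\ge\mathbf p$ that agrees with $\mathbf p$ on $W$ and has mass exactly $1+\Delta$.

The output positions lie in $W$. For proportional sampling this gives $\pi'(a)/\pi(a)=1/(1+\Delta)$. For subset sampling it gives

$$\frac{\pi'(a)}{\pi(a)}=\prod_{i\notin a}\frac{1-p_i'}{1-p_i}\le e^{-\Delta}\le\frac1{1+\Delta}.$$

By Lemma 2, $\Pr[Y>y]\ge\Delta/2$ for all $y\le P$. Lemma 1 now bounds the toll from below by $\frac\Delta2\log\frac P{2t}-\log e$.

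Finally, on the input $(1-\xi,\xi,0,\dots,0)$ every query consumes at least one bit, while the entropy tends to zero with $\xi$. So some input has toll at least $1/2$. The larger of the two bounds is $\Omega(\tau(P,t))$. □

For bounded probabilities, Lemma 2 applies to sets of runs of very small conditional probability. This is the source of the factor $1/\rho$ inside the logarithm.

*Proof (Theorem 3).* Again $\mathbb E|Q|\le2t$. Setting all entries outside $W$ to one gives an input of mass at least $n-|W|$. So, if $|W|<n$, Lemma 2 yields

$$x(F)\le\frac{\rho}{1-|W|/n}.\tag{1}$$

Call a run *light* if $|Q(\omega)|\le n/4$. By Markov's inequality, a run fails to be light with probability at most $8/\log n$.

Let $y\le y_0:=n/(16\rho)$. Fix the preprocessing and an output, and let $F$ be the set of light runs with this output and with $Y\le y$. We claim that

$$\sum_{\omega\in F}|Q(\omega)|\le4\rho y.$$

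Otherwise, collect runs from $F$ until the sum first exceeds $4\rho y$. The resulting set $F'$ has sum at most $4\rho y+n/4\le n/2$. Its set $W$ has size at most $3n/4$, so (1) gives $x(F')\le4\rho$. But $x(\omega)\ge|Q(\omega)|/y$ on $F$, which gives $x(F')>4\rho$. This contradiction proves the claim.

We now apply (1) to $F$ itself. Since $|W|/n\le1/\log n+4\rho y/n\le1/2$, we get

$$x(F)\le\rho+\frac{2\rho|W|}{n}\le\rho+\frac2{\log n}+\frac y{2y_0}.$$

Hence

$$\Pr[Y>y]\ge1-\rho-\frac{10}{\log n}-\frac y{2y_0}\qquad\text{for }y\le y_0.$$

If $2t\ge y_0$, the theorem is trivial. Otherwise we integrate from $2t$ to $y_0$ in Lemma 1. As $\log y_0\le2\log n$, the toll is at least $(1-\rho)\log\frac{y_0}{2t}-\mathcal O(1)$. □

## 3 Sampling on Sorted Probabilities

Our algorithms make a sequence of *choices* from explicitly known finite distributions. We implement each choice by the interval algorithm of Han and Hoshi [14]. It assigns to each outcome a subinterval of $[0,1)$ whose length is its probability, and consumes bits until the dyadic interval they describe lies inside one subinterval. The expected number of consumed bits is at most the entropy of the choice plus three.

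The subinterval $I$ that contains the stream can be found in time linear in the number of outcomes. With a guide table [5], built in linear time, it can be found in constant expected time. Given $I$, the number of bits to consume is at least $\lceil\log(1/|I|)\rceil$, and it exceeds this value by more than $j$ with probability at most $2^{1-j}$. So this number is also found in constant expected time. A uniform choice among $2^j$ values simply consumes $j$ bits.

We call the sequence of outcomes of all choices of a query its *transcript*.

**Lemma 3.** *Suppose that a query makes $m$ choices in expectation. Suppose also that, given the output, its transcript has a prefix-free encoding of expected length $L$. Then the toll is at most $L+3m$.*

*Proof.* By the chain rule, $R$ is at most the entropy of the transcript plus $3m$. The output is a function of the transcript. So this entropy is $H(\pi)$ plus the conditional entropy of the transcript given the output, and the latter is at most $L$. □

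We therefore need a rejection method in which the accepted trial is nearly determined by its output, and rejected trials have short descriptions. We combine Birgé's partition [1] with the recursive subdivision of Devroye and Gravel [8]. The additional step is to subdivide $t$ cells at once, so that a rejected trial never selects one of them.

**Lemma 4.** *Let $\mathbf p\ne0$ be sorted and $\delta:=\log(n)/P$. In time $\mathcal O(P)$ one can compute a number $\bar\mu\in[\mu,(1+\delta)\mu]$ and prepare a* trial *with the following properties.*

1. *It outputs $i$ with probability $p_i/\bar\mu$, and otherwise rejects.*
2. *It has a random depth $\ell$ with $\mathbb E\,\ell=\mathcal O(1)$, makes $\mathcal O(1+\ell)$ choices, and takes expected time $\mathcal O(t)$.*
3. *The transcript of an accepted trial is determined by its output and $\ell$. The transcript of a rejected trial can be encoded in $\log(2P/t)+\mathcal O(1+\ell)$ bits.*

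*Proof.* Append zeros until the length is one less than a power of two. Let $h$ be the power of two with $1/\delta\le h<2/\delta$. Each index below $2h$ forms its own *cell*. Each range $[2^j,2^{j+1})$ with $2^j\ge2h$ is cut into $h$ cells of equal size. There are $\mathcal O(P)$ cells.

For an interval $I$ of indices, let $u(I)$ and $l(I)$ be its first and its last entry of $\mathbf p$. If a cell $c$ is not a singleton, then $|c|\le\delta i$ for all $i\in c$. Thus, with $p_i=0$ beyond the end of the array,

$$\sum_c|c|\,(u(c)-l(c))\le\delta\sum_i i\,(p_i-p_{i+1})=\delta\mu.\tag{2}$$

So $\bar\mu:=\sum_c|c|\,u(c)$ lies in the stated range. We divide the cells into $\mathcal O(P/t)$ *groups* of at most $t$ cells each.

The trial simulates a uniform point $(i,z)$ in the region $\bigcup_c c\times[0,u(c))$, which has area $\bar\mu$, and accepts if $z<p_i$. It locates this point only as precisely as needed. It first chooses a group $\Gamma$ with probability proportional to its area, using a guide table.

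For a binary string $\sigma$, let $c_\sigma$ be the subinterval of $c$ obtained by repeated halving according to $\sigma$. Define the *undecided piece*

$$U_\sigma:=\bigcup_{c\in\Gamma,\ |c|>2^{|\sigma|}}c_\sigma\times[l(c_\sigma),u(c_\sigma)).$$

The region of $\Gamma$ splits into the *accepting pieces* $c\times[0,l(c))$, one for each $c\in\Gamma$, and the undecided piece of the empty string. In turn, $U_\sigma$ splits into the following pieces for $b\in\{0,1\}$, where $c$ ranges over the cells that appear in $U_\sigma$:

- one accepting piece $c_{\sigma b}\times[l(c_\sigma),l(c_{\sigma b}))$ for each $c$;
- a single rejecting piece $\bigcup_c c_{\sigma b}\times[u(c_{\sigma b}),u(c_\sigma))$;
- the undecided piece $U_{\sigma b}$.

The trial repeatedly chooses a piece of the current region with probability proportional to its area. In a rejecting piece it rejects. In an accepting piece it outputs a uniform index of that piece. The accepting pieces tile the set $\{(i,z):0\le z<p_i\}$, which proves the first property.

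Let $\ell$ be the number of undecided pieces visited. Each step takes time $\mathcal O(t)$. By monotonicity, $\sum_{|\sigma|=j}(u(c_\sigma)-l(c_\sigma))\le u(c)-l(c)$. Together with (2), this shows that the undecided pieces with $|\sigma|=j$ have total area at most $2^{-j}\delta\mu$ over all groups. Hence $\Pr[\ell>j]\le2^{-j}$, which gives the second property.

An output determines its group and its cell. Together with $\ell$ it also determines the string $\sigma$ of its accepting piece, and thereby the transcript. A rejected trial is determined by its group and by a string of length $\ell$. □

*Proof (Theorem 1, upper bound).* We repeat the trial until it accepts. The expected number of trials is $\bar\mu/\mu\le2$, and the expected number of rejected trials is at most $\delta$. For each trial we encode whether it accepts and its depth in unary, and for each rejected trial we add its description. The expected length is $\mathcal O(1)+\delta\log(2P/t)$. Lemma 3 finishes the proof. □

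*Proof (Theorem 2, upper bound).* The entries larger than $1/2$ form a prefix of length $b\le2\mu$, which the preprocessing finds by binary search. A query tosses a coin for each of them.

For the other entries let $\lambda_i:=-\ln(1-p_i)\le2p_i$. These numbers are sorted, and we may assume that they are not all zero. We apply Lemma 4 to them, padded with zeros to length $n$ and evaluated on demand. Let $\bar\lambda=\mathcal O(1)$ be the number it computes.

A query draws a Poisson variable $N$ with mean $\bar\lambda$, by successive binary choices whether to stop, and runs $N$ trials. It returns the winners of the coin tosses and all indices accepted at least once. The acceptance counts are independent Poisson variables with means $\lambda_i$. So each $i>b$ is included independently with probability $1-e^{-\lambda_i}=p_i$.

The output determines the coin tosses. We encode $N$ in unary and the trials as before. For each accepted trial we add the rank of its index within the output, again in unary. The ranks take $\mathcal O(\mathbb E[N(b+N)])=\mathcal O(1)$ bits in expectation. The expected number of rejections is at most $\delta\sum_i\lambda_i=\mathcal O(\delta)$. Lemma 3 again gives toll $\mathcal O(\tau(P,t))$. □

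## 4 Proportional Sampling on Bounded Probabilities

We prove Theorem 4 in this section. The algorithm selects its output from one random block of indices, and uses a second, independent block to estimate $\rho$. This gives almost the right distribution. A rarely used repair step then supplies exactly the missing probability, in the spirit of the acceptance-complement method [16]. The difficulty is that the repair step has to find a rare event without paying $\log n$ fresh bits for every attempt.

### 4.1 Auxiliary Results

We use two published results.

- **Marcus, Spielman and Srivastava [18].** For every $d\ge3$ and every even $m$, there is a $d$-regular bipartite multigraph with $m$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$.
- **Nacu and Peres [19, Theorem 1].** For every $\xi>0$ there is an algorithm that turns a coin of unknown bias $y\in[0,\frac12-\xi]$ into a coin of bias $2y$. The number of tosses has exponential tails, uniformly in $y$.

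The next lemma derandomizes the repair step. It uses pairwise independent points, as in [7], and removes the resulting bias exactly.

**Lemma 5.** *Let $\Omega$ be finite and $1\le\kappa\le|\Omega|/25$. Let $w:\Omega\to[0,1]$ have mean at most $1/(25\kappa)$, and suppose that evaluating $w$ at a uniform point takes $c$ expected probes. Then one can output each $x\in\Omega$ with probability exactly $\kappa w(x)/|\Omega|$, and fail otherwise, using $\mathcal O(\kappa c)$ expected probes and $\mathcal O(\log|\Omega|)$ expected bits.*

*Proof.* Embed $\Omega$ in a field of size $q$, where $q$ is a power of two with $|\Omega|\le q<2|\Omega|$, and extend $w$ by zero. Let $K:=\lceil24\kappa\rceil\le25\kappa$, and fix distinct field elements $e_1,\dots,e_K$.

Draw field elements $\alpha,\beta$ uniformly, and put $X_j:=\alpha+\beta e_j$ and $S:=\sum_jw(X_j)$. If $S>6$, fail. Otherwise select the index $j$ with probability $w(X_j)/6$, and fail with the remaining probability. Let

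$$y(j,x):=\Pr[S>6\mid X_j=x].$$

Given $X_j=x$, each other point is uniform, so the other terms of $S$ have total expectation at most one. Markov's inequality gives $y(j,x)\le1/5$. The probability of selecting $j$ with $X_j=x$ is

$$\frac{w(x)\,(1-y(j,x))}{6q}.$$

We can toss a coin of bias $y=y(j,x)$ by drawing a new $\beta$ and setting $\alpha:=x-\beta e_j$. This takes $\log q$ bits and at most $Kc$ expected probes. By [19], a coin of bias $2y$ takes $\mathcal O(1)$ such tosses in expectation.

Now repeat the following. With probability $1/2$, keep $x$ and stop. Otherwise toss the coin of bias $2y$; on tails fail, and on heads continue. The probability $A$ of keeping $x$ satisfies $A=\frac12+yA$, so $A=1/(2(1-y))$.

Summing over $j$, we keep $x$ with probability $Kw(x)/(12q)\ge\kappa w(x)/|\Omega|$. A last coin, whose bias is known and independent of $x$, reduces this to the desired value. The cost bounds follow from Wald's identity. □

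The blocks from which we select the output must represent $\mathbf p$ well, while each index may lie in only few of them. For $B\subseteq[n]$ let $s(B)$ be the mean of $\mathbf p$ on $B$.

**Lemma 6.** *Let $k$ divide $n$, let $0<\varepsilon<1$ and $J:=\lceil16\varepsilon^{-2}\ln n\rceil$. There are $J$ partitions of $[n]$ into blocks of size $k$ such that, for every $\mathbf p\in[0,1]^n$, a uniform block $B$ of a uniformly chosen partition satisfies*

$$\mathbb E\,|s(B)-\rho|\le\sqrt{\rho/k}+\varepsilon\rho.$$

*Proof.* Choose the partitions by independent random permutations. First let $\mathbf p$ be the indicator vector of a set $A$ of size $a=\rho n\ge1$. Put

$$G:=\sum_B\big||A\cap B|-\rho k\big|,$$

where the sum is over all $Jn/k$ blocks. The left side of the claim equals $G/(Jn)$. Each $|A\cap B|$ has variance at most $\rho k$, so $\mathbb E\,G\le Jn\sqrt{\rho/k}$.

Expose the $aJ$ images of the elements of $A$ one by one. Two possible values of the next image can be coupled by a transposition, which moves at most one point of the image of $A$. This changes $G$ by at most two. By Azuma's inequality,

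$$\Pr[G>\mathbb E\,G+\varepsilon aJ]\le\exp(-\varepsilon^2aJ/8)\le n^{-2a}.$$

Since $\sum_{a\ge1}n^an^{-2a}<1$, some choice of partitions works for all $A$.

A general $\mathbf p$ is the average over $z\in[0,1]$ of the indicator vectors of $\{i:p_i>z\}$. The claim follows from the triangle inequality and the concavity of its right side in $\rho$. □

### 4.2 The Algorithm

We first halve $\rho_0$ and put $\varepsilon:=1/\log n$. Let $k$ be the smallest power of two that is at least $1/(\varepsilon^2\rho_0)$. Let $g\ge1$ be the largest power of two that is at most $2t\rho_0\varepsilon^3/C$.

For large $C$, appending at most $\varepsilon n$ zeros makes the length divisible by $k$ and $2g$. This changes the toll bound by $\mathcal O(1)$. From now on $n$ and $\rho$ refer to the padded input. The inputs on which we have to be efficient then satisfy $\rho_0\le\rho\le2\rho_0/\varepsilon$.

Take the partitions of Lemma 6. To estimate $\rho$ we use an expander neighborhood, as in [13]. Cut $[n]$ into $n/g$ segments of length $g$, and identify them with one side of a $k$-regular multigraph from [18]. For a vertex $v$ on the other side, let $s'(v)$ be the mean of $\mathbf p$ over its $k$ neighboring segments, counted with multiplicity. Put

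$$\varphi(v):=\frac1{\max\{s'(v),\rho_0\}}\in[1,1/\rho_0].$$

Computing $\varphi(v)$ takes at most $kg$ probes.

**Lemma 7.** *Let $M:=\max\{\rho,\rho_0\}$, and let $B$ and $v$ be independent and uniform. For every input,*

$$\mathbb E\,|M\varphi(v)-1|\le5\varepsilon\qquad\text{and}\qquad\mathbb E\,\big(\varphi(v)s(B)-1\big)_+\le9\varepsilon.$$

*Proof.* The segment means lie in $[0,1]$ and have mean $\rho$, so their variance is at most $\rho$. The eigenvalue bound gives

$$\mathbb E(s'-\rho)^2\le4\rho/k\le4\varepsilon^2\rho\rho_0.$$

Since $|1/\varphi-M|\le|s'-\rho|$, we have $|M\varphi-1|\le\varphi\,|s'-\rho|$. If $|s'-\rho|\le M/2$, then $\varphi\le2/M$. Otherwise we use $\varphi\le1/\rho_0$ and $|s'-\rho|\le2(s'-\rho)^2/M$. Therefore

$$\mathbb E\,|M\varphi-1|\le\frac2M\,\mathbb E|s'-\rho|+\frac2{M\rho_0}\,\mathbb E(s'-\rho)^2\le4\varepsilon+8\varepsilon^2\le5\varepsilon.$$

In particular $\mathbb E\varphi\le2/M$. Lemma 6 gives $\mathbb E|s(B)-\rho|\le2\varepsilon M$. The second claim now follows from independence and

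$$(\varphi s(B)-1)_+\le\varphi\,|s(B)-\rho|+|M\varphi-1|.\qquad\square$$

*Proof (Theorem 4).* Let $\eta:=225\varepsilon$. The algorithm repeats independent *rounds* until one produces an output. A round runs the repair step with probability $\eta$, and the main step otherwise.

*Main step.* Draw a uniform block $B$, read it, and put $s:=s(B)$. With probability $s$, select $B$ at once. Otherwise draw a uniform $v$, and select $B$ with probability

$$\frac{\min\{1,\varphi(v)s\}-s}{1-s}.$$

If $B$ is selected, output $i\in B$ with probability $p_i/(ks)$. If not, the round fails.

Altogether, $B$ is selected with probability $\mathbb E_v\min\{1,\varphi(v)s\}$. Let $B_j(i)$ be the block of the $j$th partition that contains $i$. The main step outputs $i$ with probability

$$\frac{p_i}n\,\mathbb E_{j,v}\min\Big\{\varphi(v),\frac1{s(B_j(i))}\Big\}=\frac{p_i}n\,\mathbb E\varphi-r_i,$$

where

$$r_i:=\frac{p_i}n\,\mathbb E_{j,v}\Big(\varphi(v)-\frac1{s(B_j(i))}\Big)_+.$$

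All terms with $p_i=0$ are read as zero. By Lemma 7, $\sum_ir_i=\mathbb E(\varphi(v)s(B)-1)_+\le9\varepsilon$.

*Repair step.* On $\Omega:=[n]\times[J]\times[n/g]\times[n]$ define

$$w(i,j,v,m):=\rho_0\Big(\varphi(v)-\frac1{s(B_j(i))}\Big)_+\cdot\min\{1,(np_i-m+1)_+\}\in[0,1].$$

The last factor has mean $p_i$ over $m$. Hence $w$ has mean $\rho_0\sum_ir_i\le9\varepsilon\rho_0$.

Put $\kappa:=(1-\eta)/(\eta\rho_0)$. Then $1\le\kappa=\mathcal O(n\log n)$ and $|\Omega|\ge n^2$, and the mean of $w$ is at most $1/(25\kappa)$. So Lemma 5 applies on every input. The repair step runs it and outputs the first coordinate of the result, if there is one. It outputs $i$ with probability $\kappa\rho_0r_i=(1-\eta)r_i/\eta$.

*Exactness.* Adding the two steps, a round outputs $i$ with probability

$$(1-\eta)\,\frac{p_i}n\,\mathbb E\varphi.$$

This is a positive multiple of $p_i$, so the algorithm is exact on all inputs.

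For the cost bounds assume $\rho_0\le\rho\le2\rho_0/\varepsilon$. By Lemma 7 we have $\rho\,\mathbb E\varphi\ge1-5\varepsilon$, so a round fails with probability $\mathcal O(\varepsilon)$.

*Probes.* The main step makes at most $2kg$ probes. To evaluate $w$, we read $p_i$ first and continue only if $m-1<np_i$. At a uniform point this happens with probability at most $\rho+1/n\le2\rho$. So Lemma 5 applies with $c=1+4\rho kg$, and a round makes

$$\mathcal O\big(kg+\eta\kappa(1+\rho kg)\big)=\mathcal O(kg/\varepsilon)=\mathcal O(t/C)$$

expected probes. For large $C$ the total is at most $t$.

*Bits.* Each of the two steps consumes $\mathcal O(\log n)$ expected bits. Repair steps and rounds after the first occur $\mathcal O(\varepsilon)$ times in expectation, so they contribute $\mathcal O(1)$ bits in total. It remains to consider a main step in the first round.

This step draws $v$ with probability $1-\mathbb E\,s(B)=1-\rho$. It selects a block with probability

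$$\theta=\rho\,\mathbb E\varphi-\sum_ir_i\ge1-14\varepsilon.$$

Let $(B^*,I)$ be the block and the output conditioned on selection. The step consumes at most

$$\log\frac{Jn}k+H(I\mid B^*)+(1-\rho)\log\frac ng+\mathcal O(1)\tag{3}$$

expected bits.

Each value of $B^*$ has probability at most $k/(\theta Jn)$, so $\log(Jn/k)\le H(B^*)+\mathcal O(1)$. Each index lies in $J$ blocks, so $H(B^*,I)\le H(I)+\log J$. Moreover, $\pi$ is a mixture in which the law of $I$ has weight $(1-\eta)\theta=1-\mathcal O(\varepsilon)$. Concavity of the entropy therefore gives

$$H(I)\le H(\pi)+\mathcal O(\varepsilon\log n)=H(\pi)+\mathcal O(1).$$

Substituting into (3), the toll is at most $(1-\rho)\log(n/g)+\log J+\mathcal O(1)$. Since $J=\mathcal O(\log^3n)$ and $g=\Omega(\rho t/\log^4n)$, the theorem follows. □

## 5 Relaxations

We close by examining which notion of exactness the lower bound of Theorem 3 needs.

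**Small Relative Error** Suppose that every output probability may deviate from its target by a factor $1+\xi$, for each outcome of the preprocessing. Define $x(\omega)$ and the toll with respect to the actual output distribution. Then Lemma 2 loses a factor $(1+\xi)^2$. The proof of Theorem 3 goes through with $\rho':=(1+\xi)^2\rho$ in place of $\rho$, provided that $\rho'\le1$. So the logarithmic toll persists under a small relative error.

**Small Total Variation Distance** Here the logarithmic toll disappears. Take the blocks of Section 4.2, draw a uniform block, and output one of its indices proportionally to $\mathbf p$ (arbitrarily, if the block has mass zero). This takes $k=\mathcal O(\log^2(n)/\rho_0)$ probes.

Had the block been drawn proportionally to $s(B)$, the output would be exact, and block and output together would have entropy at most $H(\pi)+\log J$. For $\rho\ge\rho_0$, Lemma 6 shows that the two distributions of the block are within total variation distance $\varepsilon=1/\log n$. The outputs are then equally close, and the joint entropies differ by $\mathcal O(1+\varepsilon\log n)$. Thus error $1/\log n$ is possible with $H(\pi)+\mathcal O(\log\log n)$ bits.
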